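# Are Traces Really Necessary to Prove the Degeneration of Equivariant Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Graph Neural Networks (GNNs) lose all of their degree-$l$ output on certain symmetric inputs. Cen et al. [1] established this and listed the affected degrees for $k$-folds and regular polyhedra, using a table of traces of averaged Wigner-D matrices. Standard derivations of such lists use character sums or the structure of polyhedral invariants. In this paper, we replace those computations by one count: *the degree-$l$ output vanishes whenever the graph has more than $l$ rotation axes whose order does not divide $l$.* Each such axis forces two roots of a polynomial of degree $2l$, and too many roots make the polynomial zero. For example, the icosahedral degrees $2,4,8,14$ all follow from $10+6>14$. We obtain the degeneration theorem of [1] in full, and we also prove that no further degree degenerates on these graphs.

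## 1 Introduction

Equivariant GNNs describe a geometric graph by steerable features of degrees $l=0,1,2,\dots$. Any symmetry of the input must fix the graph-level output, and sometimes only the zero vector is fixed. This is the main theorem of Cen et al. [1], which consists of the three theorems of their §3.3 and the resulting Table 1.

The theorem has two layers. The first translates degeneration into linear algebra about a group average, and is routine. The second determines the degrees that degenerate, such as $1,2,5$ for the tetrahedron, and contains the real work. For this layer, [1] quotes the traces in [2], where the polyhedral values were found algorithmically and their periodic pattern was observed.

In this paper, we prove the second layer without evaluating a trace or summing over a group. Our contributions are the following:

- We give a criterion for degeneration that only counts rotation axes. Its proof consists of one eigenvector computation and the bound on the number of roots of a polynomial.
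- We derive the whole degeneration theorem of [1], including both directions of its equivalences. From representation theory we import only that the degree-$l$ representation is irreducible of dimension $2l+1$.
- We show by the same method that the list of degrees is exact for each graph.

## 2 Related Works

**Equivariant GNNs on symmetric inputs.** The principle that outputs inherit the symmetries of inputs is Curie's, and was applied to neural networks in [3]. Following [1], Lin et al. [4] classify the resulting increases of symmetry, computing fixed subspaces by the trace formula. Cen et al. [5] use the dimensions of these subspaces to identify point groups, and show that every fixed vector is the output of some equivariant map. Our first layer (Theorem 3.4) contains nothing new and is included for completeness.

**Polyhedral harmonics.** The degrees with invariant spherical harmonics are classical. One route splits the character sum over the cyclic subgroups about the axes [6, 7], giving the formulas in [8, Appendix C]. Dowker [9] calls this the simplest way to derive the multiplicities. A second route uses Klein's generators of the polyhedral invariants [10–12]. A third represents a feature by $2l$ points on the sphere and arranges them into group orbits [13].

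**Sources of our argument.** The last two routes are closest to ours. Restricting a harmonic to the cone $x^2+y^2+z^2=0$ goes back to Sylvester [14], and we parametrize that cone as Cartan does [15]. Evaluating an invariant at an eigenvector is a standard device in invariant theory [16]. Comparing forced zeros with the total number of zeros is familiar from modular forms [17]. Our contribution is to combine these ideas into the axis criterion, which we have not seen stated before, and to base the proof on it.

## 3 Theoretical Analyses

This section fixes the setting and states the results. The main argument is in §4, and the remaining proofs are in Appendix A.

### 3.1 Preliminaries

**Geometric graph.** As in [1], a geometric graph $\mathcal G$ consists of node coordinates in $\mathbb R^3$, centered at the origin, and an adjacency matrix. All node features are equal, as are all edge features. We identify graphs that differ by a relabeling of nodes. The group $\mathrm O(3)$ acts on the coordinates.

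**Steerable features.** Let $V_l$ be the space of real harmonic polynomials in $\vec x=(x,y,z)$ that are homogeneous of degree $l$, with the action
$$(\rho^{(l)}(\mathfrak g)p)(\vec x)=p(\mathfrak g^{-1}\vec x).$$
In the basis of spherical harmonics this is the representation used in [1]: rotations act by Wigner-D matrices, and the inversion acts by $(-1)^l$. We write $V_l^{\mathbb C}$ when complex coefficients are allowed. We use the textbook fact that $V_l^{\mathbb C}$ has dimension $2l+1$ and has no $\mathrm{SO}(3)$-invariant subspace other than $0$ and itself [18, §II.10].

**Equivariance.** A function $f^{(l)}$ from geometric graphs to $V_l$ is equivariant if $f^{(l)}(\mathfrak g\cdot\mathcal G)=\rho^{(l)}(\mathfrak g)f^{(l)}(\mathcal G)$ for all $\mathfrak g\in\mathrm O(3)$ and all $\mathcal G$.

### 3.2 Symmetric Graphs and Their Axes

**Definition 3.1.** Let $\mathfrak H\le\mathrm O(3)$. We write $\mathbb G(\mathfrak H)$ for the set of graphs fixed by $\mathfrak H$, and $V_l^{\mathfrak H}$ for the space of features fixed by $\mathfrak H$. A line through the origin is an *axis that blocks $l$* if $\mathfrak H$ contains a rotation about it by an angle $\theta$ with $e^{il\theta}\neq1$.

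Thus an axis of order $n$ blocks $l$ exactly when $n\nmid l$.

**Example 3.2 ($k$-folds).** For $n\ge2$, the $n$-fold has nodes $(\cos\frac{2\pi j}{n},\sin\frac{2\pi j}{n},0)$, $0\le j<n$. If $n$ is even, it is fixed by the inversion group $C_i$. If $n$ is odd, the lines from the origin through the nodes are $n$ distinct axes of order 2.

**Example 3.3 (Regular polyhedra).** The tetrahedral rotation group $T$ has 3 axes of order 2 and 4 of order 3. The octahedral group $O$ has 6, 4 and 3 axes of orders 2, 3 and 4. The icosahedral group $I$ has 15, 10 and 6 axes of orders 2, 3 and 5. Every regular polyhedron except the tetrahedron is also fixed by $C_i$.

The edges of these graphs may be chosen in any way that respects the groups in Table 1.

### 3.3 Equivariant GNNs on Symmetric Graphs

We begin with the linear-algebra layer, which collects the three theorems of [1, §3.3] and the description of the output space given there.

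**Theorem 3.4.** *Let $\mathfrak H\le\mathrm O(3)$ be finite, and let $P=\frac1{|\mathfrak H|}\sum_{\mathfrak h\in\mathfrak H}\rho^{(l)}(\mathfrak h)$. The values $f^{(l)}(\mathcal G)$, over all equivariant $f^{(l)}$ and all $\mathcal G\in\mathbb G(\mathfrak H)$, form exactly the space*
$$V_l^{\mathfrak H}=\ker(\mathrm{Id}-P),$$
*whose dimension is $\operatorname{tr}P$. In particular $f^{(l)}(\mathcal G)=Pf^{(l)}(\mathcal G)$, and the following are equivalent:*

1. *every equivariant $f^{(l)}$ vanishes on $\mathbb G(\mathfrak H)$;*
2. *$\mathrm{Id}-P$ is non-singular;*
3. *$P=0$;*
4. *$\operatorname{tr}P=0$.*

The difficulty is to decide when these conditions hold. The next theorem lets us do so without computing $P$ or its trace.

**Theorem 3.5 (Axis criterion).** *If a subgroup $\mathfrak H\le\mathrm O(3)$ has more than $l$ axes that block $l$, then $V_l^{\mathfrak H}=0$, and every equivariant $f^{(l)}$ vanishes on $\mathbb G(\mathfrak H)$.*

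Applied to our examples, it gives the list of [1].

**Theorem 3.6.** *For each graph $\mathcal G$ in Table 1, all equivariant $f^{(l)}$ vanish on $\mathcal G$ if and only if $l$ is listed in its row.*

*Table 1: Degenerate degrees.*

| Graph | Symmetries | Degrees $l$ |
|---|---|---|
| $2k$-fold | $C_i,\ D_{2k}$ | odd $l$ |
| $(2k+1)$-fold | $D_{2k+1}$ | odd $l<2k+1$ |
| Tetrahedron | $T$ | $1,2,5$ |
| Cube, octahedron | $C_i,\ O$ | $2$ and odd $l$ |
| Dodecahedron, icosahedron | $C_i,\ I$ | $2,4,8,14$ and odd $l$ |

The "if" direction is what Table 1 of [1] asserts, and we prove it next. The converse is proved in Appendix A.2.

## 4 The Proposed Proof

The proof has three components: a bound on zeros, a supply of forced zeros, and a count of axes. It does not use Theorem 3.4.

Call $(x,y,z)\in\mathbb C^3$ *null* if $x^2+y^2+z^2=0$. The null vectors form the *null cone*, which is preserved by $\mathrm O(3)$. A *null line* is a complex line spanned by a nonzero null vector.

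**Bounding the zeros.** The map
$$\gamma(s,t)=\big(s^2-t^2,\ i(s^2+t^2),\ 2st\big)$$
sends $\mathbb C^2$ onto the null cone. Indeed, its values are null. Given a null $(x,y,z)$, choose $s^2=(x-iy)/2$ and $t^2=-(x+iy)/2$. The first two coordinates are then correct and $(2st)^2=z^2$, so it remains only to choose the sign of $t$.

**Lemma 4.1.** *If $0\ne p\in V_l^{\mathbb C}$, then $p\circ\gamma\neq0$, and $p$ vanishes on at most $2l$ null lines.*

*Proof.* The elements of $V_l^{\mathbb C}$ that vanish on the whole cone form a rotation-invariant subspace. This subspace omits the harmonic polynomial $(x+iy)^l$, which equals $2^l$ at $(1,-i,0)$. By irreducibility the subspace is zero.

Hence $p\circ\gamma$ is a nonzero homogeneous polynomial of degree $2l$ in two variables. It therefore vanishes on at most $2l$ lines through the origin of $\mathbb C^2$. Since $\gamma$ is onto the cone and maps each such line into one null line, the bound follows. ∎

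**Forcing the zeros.** Each blocking axis supplies two null lines on which every fixed feature vanishes.

*Proof of Theorem 3.5.* Let $p\in V_l^{\mathfrak H}$. Take a blocking axis, a rotation $\mathfrak h\in\mathfrak H$ about it by an angle $\theta$ with $e^{il\theta}\ne1$, and an orthonormal basis $\vec b,\vec c$ of the perpendicular plane. The two vectors $\zeta=\vec b\pm i\vec c$ are null, and they are the eigenvectors of the plane rotation, with eigenvalues $e^{i\theta}$ and $e^{-i\theta}$ in some order. The polynomial identity $p\circ\mathfrak h=p$ holds on $\mathbb C^3$, so homogeneity gives
$$p(\zeta)=p(\mathfrak h\zeta)=e^{\pm il\theta}\,p(\zeta),\qquad\text{and hence}\qquad p(\zeta)=0. \tag{1}$$

The two null lines are distinct. Each determines the axis, because the real and imaginary parts of any nonzero multiple of $\zeta$ span the perpendicular plane. More than $l$ blocking axes therefore give more than $2l$ null lines on which $p$ vanishes, and $p=0$ by Lemma 4.1.

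Finally, for $\mathcal G\in\mathbb G(\mathfrak H)$ and $\mathfrak h\in\mathfrak H$,
$$\rho^{(l)}(\mathfrak h)f^{(l)}(\mathcal G)=f^{(l)}(\mathfrak h\cdot\mathcal G)=f^{(l)}(\mathcal G). \tag{2}$$
Thus $f^{(l)}(\mathcal G)\in V_l^{\mathfrak H}=0$. ∎

**Counting the axes.** Table 1 can now be read from the shapes.

*Proof of Theorem 3.6, "if".* When the inversion fixes $\mathcal G$, Eq. (2) gives $f^{(l)}(\mathcal G)=-f^{(l)}(\mathcal G)=0$ for odd $l$. Theorem 3.5 gives every other entry:

| Graph | Degrees $l$ | Orders of blocking axes | Count |
|---|---|---|---|
| $(2k+1)$-fold | odd $l<2k+1$ | 2 | $2k+1>l$ |
| Tetrahedron | $1,5$ | 2 and 3 | $3+4>5$ |
| Tetrahedron, cube, octahedron | $2$ | 3 | $4>2$ |
| Dodecahedron, icosahedron | $2,4,8,14$ | 3 and 5 | $10+6>14$ |

This completes the proof. ∎

## 5 Comparison with Earlier Proofs

**Character sums [6–9].** This route expresses $\dim V_l^{\mathfrak H}$ as an average of traces. It partitions the nonidentity rotations among cyclic subgroups, evaluates the sum on each, and assembles a formula for each group. For $I$ the result is $\lfloor l/2\rfloor+\lfloor l/3\rfloor+\lfloor l/5\rfloor-l+1$, which is then evaluated degree by degree. Our proof needs one rotation about each of $l+1$ axes. It does not use the order of the group, its finiteness, or a complete list of its elements.

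**Generators of invariants [10–12].** To prove that a degree is missing, this route must know that certain forms generate *all* invariants. Our proof needs no such generation theorem.

**Orbits of points [13].** This route needs a rotation-equivariant correspondence between features and multisets of $2l$ points, together with the orbit sizes. It also detects invariance only up to a phase. For $T$, symmetric configurations of $4$ and of $4+6$ points exist, so excluding $l=2,5$ takes a further argument about phases or reality. Eq. (1) handles these degrees directly. It uses no orbits, no multiplicities of roots, and no group action on the parameters $(s,t)$.

## 6 Conclusion

We proved the degeneration theorem of [1] by counting the roots of one polynomial. A nonzero feature of degree $l$ vanishes on at most $2l$ null lines, while every rotation axis whose order does not divide $l$ demands two of them. Together with the sign of the inversion, this accounts for every degenerate degree of the $k$-folds and regular polyhedra.

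## Appendix A Theoretical Details

### A.1 Proof of Theorem 3.4

**The average is a projection.** Reindexing the sum gives $\rho^{(l)}(\mathfrak h)P=P$, so the image of $P$ lies in $V_l^{\mathfrak H}$. Also, $P$ is the identity on $V_l^{\mathfrak H}$. Thus $P$ is a projection onto this space, which gives $\ker(\mathrm{Id}-P)=V_l^{\mathfrak H}$ and $\operatorname{tr}P=\dim V_l^{\mathfrak H}$. Conditions 2–4 therefore each say that $V_l^{\mathfrak H}=0$. This standard argument applies to any real representation of a finite group.

By Eq. (2), all outputs on $\mathbb G(\mathfrak H)$ lie in $V_l^{\mathfrak H}$. It remains to show that they fill it, which makes condition 1 equivalent to $V_l^{\mathfrak H}=0$ as well.

**Every fixed feature is an output.** Suppose $p\in V_l$ is fixed by the full stabilizer of a graph $\mathcal G$. Then
$$f^{(l)}(\mathfrak g\cdot\mathcal G)=\rho^{(l)}(\mathfrak g)p,\qquad f^{(l)}=0\ \text{ off the orbit of }\mathcal G, \tag{3}$$
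is well defined and equivariant. Continuity is not required in [1]. If it is wanted, extend from the compact orbit by Tietze's theorem and average over $\mathrm O(3)$ and node relabelings; compare [5, Proposition 8].

So we need only one graph whose stabilizer is exactly $\mathfrak H$. Choose $\vec b_1,\dots,\vec b_4$ generically subject to having sum zero. They then span $\mathbb R^3$, have distinct lengths, and none is fixed by a nonidentity element of $\mathfrak H$. For each $\mathfrak h\in\mathfrak H$, place a complete graph on $\mathfrak h\vec b_1,\dots,\mathfrak h\vec b_4$.

The union of these disjoint components is centered and fixed by $\mathfrak H$. Any symmetry $\mathfrak g$ sends the component $\{\vec b_j\}$ to some component $\{\mathfrak h\vec b_j\}$. The distinct lengths force $\mathfrak g\vec b_j=\mathfrak h\vec b_j$ for all $j$, so $\mathfrak g=\mathfrak h$. ∎

### A.2 Proof of the Converse in Theorem 3.6

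For $\mathfrak S\le\mathrm O(3)$, call a homogeneous polynomial $q$ a *witness* if it is $\mathfrak S$-invariant and $q\circ\gamma\ne0$. It need not be harmonic. The constant $1$ is a witness, and so is any product of witnesses.

**Lemma A.1.** *If there is a witness of degree $l$, then $V_l^{\mathfrak S}\neq0$.*

*Proof.* By Lemma 4.1, $p\mapsto p\circ\gamma$ embeds $V_l^{\mathbb C}$ in the space of homogeneous polynomials of degree $2l$ in $s,t$. Both spaces have dimension $2l+1$. Hence a unique $p\in V_l^{\mathbb C}$ agrees with the witness $q$ on the null cone, and $p\ne0$.

For $\mathfrak g\in\mathfrak S$, the harmonic polynomial $p\circ\mathfrak g$ also agrees with $q$ on the cone, so $p\circ\mathfrak g=p$. Taking the real or the imaginary parts of the coefficients of $p$ gives a nonzero element of $V_l^{\mathfrak S}$. ∎

Now let $\mathfrak S$ be the group of all orthogonal maps that preserve the node set of $\mathcal G$. It contains the stabilizer of $\mathcal G$. By Lemma A.1 and Eq. (3), it suffices to find a witness in every unlisted degree.

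Write $w=x+iy$, $\bar w=x-iy$ and $q_4=x^4+y^4+z^4$. For the icosahedral group, let $q_6$ and $q_{10}$ be the products of the linear forms $\vec a\cdot\vec x$, with one unit vector $\vec a$ on each axis of order 5 and of order 3, respectively.

| Graph | Witnesses | Degrees missed by their products |
|---|---|---|
| $2k$-fold | $z^2$ (use $x^2$ if $k=1$) | odd $l$ |
| $n$-fold, $n=2k+1$ | $z^2,\ w^n+\bar w^n$ | odd $l<n$ |
| Tetrahedron | $xyz,\ q_4$ | $1,2,5$ |
| Cube, octahedron | $q_4,\ (xyz)^2$ | $2$ and odd $l$ |
| Dodecahedron, icosahedron | $q_6,\ q_{10}$ | $2,4,8,14$ and odd $l$ |

**Nonvanishing.** At the null vector $(1,-i,0)$ we have $q_4=2$ and $w^n+\bar w^n=2^n$. The other entries are products of nonzero linear forms, each of which stays nonzero after composition with $\gamma$ by Lemma 4.1.

**Invariance.** In suitable coordinates the groups act as follows.

- For an $n$-fold with $n\ge3$, a symmetry sends $z$ to $\pm z$ and $w$ to $\omega w$ or $\omega\bar w$, where $\omega^n=1$. For the 2-fold it sends $x$ to $\pm x$.
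- For the cube and octahedron, the symmetries are the signed permutations of coordinates. For the tetrahedron, they are those with an even number of sign changes.
- In the last row $\mathfrak S=I\times C_i$. It permutes the axes of each order, so it acts on each of $q_6,q_{10}$ through a homomorphism to $\{\pm1\}$. This homomorphism is trivial on $C_i$ because the degrees are even. It is trivial on $I\cong A_5$ because $A_5$ has no subgroup of index 2.

The missed degrees are exactly those of Table 1. ∎

### A.3 Further Discussion

The following consequence is not needed above. It shows that the criterion detects every vanishing trace of every finite rotation group.

**Proposition A.2.** *For a finite $\mathfrak H\le\mathrm{SO}(3)$, we have $V_l^{\mathfrak H}=0$ if and only if more than $l$ axes block $l$.*

*Proof.* By Theorem 3.5 and Lemma A.1, it suffices to show that every $l$ has either a witness or more than $l$ blocking axes. Up to conjugacy, the finite rotation groups are $C_n$, $D_n$, $T$, $O$ and $I$ [7]. The group $T$, and the even degrees for $O$ and $I$, are covered by §4 and A.2. The remaining cases are as follows.

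- **$C_n$.** The polynomial $z^l$ is a witness.
- **$D_n$.** The witnesses $z^2$, $w^n+\bar w^n$ and $z(w^n-\bar w^n)$ leave only odd $l<n$. These are blocked by $n$ axes of order 2.
- **$O$.** The witness $xyz(x^2-y^2)(y^2-z^2)(z^2-x^2)$, multiplied by the even witnesses, leaves only odd $l\le7$ and $l=11$. These are blocked by at least 9 axes and by all 13 axes, respectively.
- **$I$.** The product of linear forms over the 15 axes of order 2 is a witness, by the sign argument in A.2. Multiplied by the even witnesses, it leaves only odd $l\le13$ and $l\in\{17,19,23,29\}$. These are blocked by at least 15 axes and by all 31 axes, respectively. ∎

## Appendix B Limitation

The axis criterion decides whether the fixed space is zero. When it is nonzero, character sums give more information, namely its dimension. Our converse concerns the class of all equivariant functions, so a particular architecture may vanish in further degrees. The separate result of [1] on recovering edge angles in HEGNN is not part of the degeneration theorem and is not treated here.
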